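# A Pták Space That Is Not Hypercomplete, and a Closure Constraint Qualification in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Teboulle observed that the interiority condition of Fenchel–Rockafellar duality cannot simply be imposed on a closure. We study a localized closure condition. It is a constraint qualification for all programs with affine data on $X$ exactly when $X$ is a Pták space, and it is one for all symmetric programs when $X$ is hypercomplete. Our main result, proved in ZFC, is that there is a separable Pták space that is not hypercomplete. This answers a question going back to Kelley (1958). The space is the predual of Gowers's tree space with a weaker, nonbarrelled topology. It carries a symmetric program, with a nonbarrelled range space, that satisfies the localized condition and has a duality gap. In contrast, if $E$ is a separable Banach space such that $E^*$ contains $\ell_1$ or $E^{**}$ is separable, then every Pták topology on $E$ between the topology of compact convergence and the norm topology is hypercomplete.

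**Key words.** constraint qualifications, Fenchel duality, Pták spaces, hypercomplete spaces, Krein–Šmulian theorem

**AMS subject classifications.** 46A30, 46B10, 49N15, 90C25, 90C48

## 1. Introduction.

This paper concerns the completeness hypotheses that turn an interiority condition into a duality theorem. Gowda and Teboulle [9] showed that many constraint qualifications reduce to the core condition of Rockafellar [18], and they sought the topological settings in which such conditions work. They also considered a weaker condition, imposed on the closure of the difference of the domains [9, (3.5)], and showed that it allows a duality gap for affine data in $\ell_2$.

Passing from the closure of a set to the set itself is the task of an open mapping theorem, and the closure condition does become sufficient in Banach spaces once it is localized. This is the principle behind the theorems of Robinson [17] and Ursescu [21]. In a general locally convex space, the linear form of the principle characterizes the Pták spaces, also called fully complete or $B$-complete [7], [16]. Its form for symmetric convex sets, which governs minimum norm problems, holds in the hypercomplete spaces of Kelley [12].

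Every hypercomplete space is a Pták space. The question of the converse goes back to [12], and we know of no published answer; see [5] for an account of these classes. The neighboring class of $B_r$-complete spaces was separated from the Pták spaces by Valdivia [22].

We prove that the converse is false, with no set-theoretic hypothesis beyond ZFC (Theorem 3.1). We prove more: on our space the localized closure condition gives strong duality for every program with affine data, but not for a certain problem involving two seminorms (Example 3.1). The construction rests on the Banach space of Gowers [10] that contains neither $\ell_1$ nor an infinite-dimensional reflexive subspace. We also show that the classical separable Banach spaces carry no topology of the same kind (Theorem 3.2).

In § 2 we introduce the localized condition and relate it to the three standard completeness properties. In § 3 we compare these properties for weakened topologies on a Banach space. The counterexample is in § 3.1 and the positive result is in § 3.2.

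## 2. A localized constraint qualification.

Let $X,Y$ be real Hausdorff locally convex spaces, let $A:X\to Y$ be continuous and linear, and let $f,g$ be proper lower semicontinuous convex functions on $X$ and $Y$, respectively. We study the pair

$$\text{(P)}\quad \inf_{x\in X}\{f(x)+g(Ax)\},\qquad\qquad \text{(D)}\quad \sup_{y^*\in Y^*}\{-g^*(y^*)-f^*(-A^*y^*)\},$$

and always assume that $\inf(\mathrm P)$ is finite. Rockafellar's condition is

$$0\in\operatorname{core}(\operatorname{dom}g-A\operatorname{dom}f).\tag{R}$$

The closure condition of [9] is $0\in\operatorname{ri}\overline{(\operatorname{dom}g-A\operatorname{dom}f)}$. We strengthen it as follows, writing $[f\le r]$ for a sublevel set.

DEFINITION 2.1. The program satisfies (LC) if there are $x_0\in X$ and $r\in\mathbb R$, with $f(x_0)\le r$ and $g(Ax_0)\le r$, such that for every neighborhood $U$ of $0$ in $X$,

$$0\in\operatorname{int}\overline{\,[g\le r]-A\big([f\le r]\cap(x_0+U)\big)}.\tag{LC}$$

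PROPOSITION 2.1. *If $Y$ is barrelled, then* (R) *implies* (LC).

*Proof.* Take a feasible $x_0$, a number $r>\max\{f(x_0),g(Ax_0)\}$, and a convex $U$. Given $y\in Y$, write $\varepsilon y=y_1-Ax_1$ with $\varepsilon>0$, $x_1\in\operatorname{dom}f$ and $y_1\in\operatorname{dom}g$. Moving a short way from $(x_0,Ax_0)$ toward $(x_1,y_1)$ shows that the convex set under the bar in (LC) absorbs $y$. In a barrelled space, a closed convex absorbing set is a neighborhood of $0$. □

A *disk* is a convex set $B$ with $B=-B$. A set $B\subset X^*$ is *nearly closed* if $B\cap U^\circ$ is weak\* closed for every neighborhood $U$ of $0$. Such a set contains the weak\* limit of every equicontinuous convergent sequence of its elements. Sums, multiples and absolutely convex hulls of equicontinuous sets are equicontinuous.

DEFINITION 2.2 [12], [16]. The space $X$ is a *Krein–Šmulian space* if every nearly closed convex subset of $X^*$ is weak\* closed. It is *hypercomplete* if this holds for disks, and it is a *Pták space* if this holds for linear subspaces.

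Fréchet spaces have all three properties, by the Krein–Šmulian theorem. Every Pták space is complete.

We call (P) *symmetric* if $f$ and $g$ are translates of even functions. We call it *affine* if each of $f,g$ is the sum of a continuous affine function and the indicator of a closed affine subspace.

The next lemma and theorem use classical arguments. The dual method is that of Pták [16], Kelley [12], and Attouch and Brezis [2]. For related open mapping theorems, including those for convex relations, see [3], [6], [13]. For $\Gamma\subset X\times Y$ we write $\Gamma(U)=\{y:(x,y)\in\Gamma\text{ for some }x\in U\}$, and $\Gamma^\circ$ denotes the one-sided polar.

LEMMA 2.1. *Let $\Gamma\subset X\times Y$ be closed and convex, with $0\in\Gamma$. Suppose that $\overline{\Gamma(U)}$ is a neighborhood of $0$ whenever $U$ is.*

(a) *For every $y_0\in Y$ and every closed $J\subset\mathbb R$, the set*
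$$B_J=\{x^*:\ (x^*,y^*)\in\Gamma^\circ\text{ for some }y^*\text{ with }\langle y^*,y_0\rangle\in J\}$$
*is nearly closed.*

(b) *If $X$ is a Krein–Šmulian space, or if $X$ is hypercomplete and $\Gamma$ is a disk, then $\Gamma(X)$ is a neighborhood of $0$.*

*Proof.* (a) Let $U$ be an absolutely convex neighborhood of $0$. If $(x^*,y^*)\in\Gamma^\circ$ and $x^*\in U^\circ$, then $y^*\le2$ on $\overline{\Gamma(U)}$. The pairs of this kind with $\langle y^*,y_0\rangle\in J$ therefore form a weak\* compact set. Its projection is $B_J\cap U^\circ$.

(b) Put $W=\Gamma(X)$ and fix $y_0\notin W$. The convex set
$$D=\{(x^*,\langle y^*,y_0\rangle):(x^*,y^*)\in\Gamma^\circ\}$$
contains $0$, and its polar is $\{(x,t):(x,ty_0)\in\Gamma\}$. On this polar $t<1$. By the bipolar theorem, $(0,1)$ lies in the weak\* closure of $D$. Rescaling an approximating net gives $\xi_\alpha\in B_{\{1/2\}}$ with $\xi_\alpha\to0$ weak\*.

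If $X$ is a Krein–Šmulian space, then $B_{\{1/2\}}$ is closed, so $(0,\frac12)\in D$.

In the other case $D$ is a disk and $B_{\{0\}}$ is a closed disk. Fix $\xi\in B_{\{1/2\}}$. Since $(\xi-\xi_\alpha)/2\in B_{\{0\}}$, we have $\xi/2\in B_{\{0\}}$. Hence
$$(0,\tfrac16)=\tfrac13(\xi,\tfrac12)-\tfrac23(\xi/2,0)\in D.$$

In both cases some $y^*$ satisfies $y^*\le1$ on $W$ and $\langle y^*,y_0\rangle\ge\frac16$. Thus $y_0\notin\frac17\overline W$. It follows that $W$ contains the neighborhood $\frac17\overline W$. □

THEOREM 2.1. *Condition* (LC) *implies $\inf(\mathrm P)=\max(\mathrm D)$ in each of the following cases:*

(a) *$X$ is a Krein–Šmulian space;*

(b) *$X$ is hypercomplete and* (P) *is symmetric;*

(c) *$X$ is a Pták space and* (P) *is affine.*

*Conversely, if $X$ is not a Pták space, then some affine program on $X$ satisfies* (LC) *and has a duality gap.*

*Proof.* Set
$$\Gamma=\{(x,y):f(x_0+x)\le r,\ g(A(x_0+x)+y)\le r\}.$$
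By (LC), this set satisfies the hypothesis of Lemma 2.1. The convex function $v(y)=\inf_x\{f(x)+g(Ax+y)\}$ is finite at $0$ and is at most $2r$ on $W=\Gamma(X)$. If $0\in\operatorname{int}W$, then $v$ has a subgradient at $0$. Since $-v^*$ is the objective of (D), this gives $\inf(\mathrm P)=\max(\mathrm D)$. Thus (a) follows from the lemma.

In case (b), $\Gamma$ is a translate of a closed disk $\Gamma'$, and $\Gamma'=\frac12(\Gamma-\Gamma)\supset\frac12\Gamma$. The lemma applies to $\Gamma'$, so $W$ has nonempty interior. Hence $0\in\operatorname{int}\overline W=\operatorname{int}W$.

In case (c), write $\operatorname{dom}f=x_0+L$ and $\operatorname{dom}g=Ax_0+S$, and let $\xi\in X^*$, $\eta\in Y^*$ be the linear parts of $f,g$. Apply Lemma 2.1(a), with $J=\mathbb R$, to the closed subspace $\{(x,y):x\in L,\ Ax+y\in S\}$, which contains $\Gamma$. It shows that $L^\perp+A^*S^\perp$ is nearly closed. This subspace is therefore closed and equals $(L\cap A^{-1}S)^\perp$.

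Since $\inf(\mathrm P)$ is finite, we can now write $\xi+A^*\eta=l^*+A^*s^*$ with $l^*\in L^\perp$ and $s^*\in S^\perp$. For $y^*=\eta-s^*$, the functions $f+A^*y^*$ and $g-y^*$ are constant on their domains. The dual objective at $y^*$ is therefore $f(x_0)+g(Ax_0)$, and weak duality finishes (c).

For the converse, let $M\subset X^*$ be a nearly closed subspace, and let $x^*\notin M$ belong to its weak\* closure. Give $Y=X/M_\perp$ the topology of uniform convergence on the compact disks $M\cap U^\circ$, where $U$ ranges over the absolutely convex neighborhoods of $0$. By the Mackey–Arens theorem, $Y^*=M$. The quotient map $A$ is continuous, and $\overline{A(U)}=(M\cap U^\circ)^\circ$. Let $f=x^*$ and let $g$ be the indicator of $\{0\}$. Then (LC) holds with $x_0=0$ and $r=1$, while $\inf(\mathrm P)=0$ and $\sup(\mathrm D)=-\infty$. □

Proposition 2.1 and part (a) contain the Rockafellar–Robinson theorem [9, Thm. 2.2]. If all Pták spaces were hypercomplete, then the validity of (LC) for affine programs on $X$ would imply its validity for symmetric programs on $X$. We show next that even this consequence is false.

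## 3. Comparison of completeness conditions.

Throughout this section $E$ is a separable Banach space and $F=E^*$. The term weak\* refers to $\sigma(F,E)$, which is metrizable on bounded sets.

DEFINITION 3.1. A locally convex topology on $E$ is *admissible* if it lies between the topology of uniform convergence on the norm compact subsets of $F$ and the norm topology.

All admissible topologies have dual $F$, and hence have the same lower semicontinuous convex functions. For each of them, equicontinuous sets are norm bounded and norm convergent sequences in $F$ are equicontinuous. In particular, nearly closed sets are norm closed.

For $S\subset F$, let $\widetilde S$ be its closure in $(F^{**},\sigma(F^{**},F^*))$. We write $y_n\rightharpoonup z$ for convergence in this space. If $M$ is a closed subspace of $F$, then $\widetilde M$ is identified with $M^{**}$, and $\widetilde M\cap F=M$.

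Let $P:F^{**}\to F$ be restriction to $E$. It is a projection of norm one, continuous from $\sigma(F^{**},F^*)$ to the weak\* topology. Thus, for $y_n\in F$, the relation $y_n\rightharpoonup z$ implies $y_n\to Pz$ weak\*.

### 3.1. $E^*$ contains neither $\ell_1$ nor an infinite-dimensional reflexive subspace.

We recall the following results.

PROPOSITION 3.1. (a) (Gowers [10]; see also [1, Introduction].) *There is an infinite-dimensional Banach space with a boundedly complete basis that does not contain $\ell_1$ and in which every infinite-dimensional closed subspace has nonseparable dual.*

(b) (Odell and Rosenthal [14].) *If a separable Banach space $M$ does not contain $\ell_1$, then every element of $M^{**}$ is the $\sigma(M^{**},M^*)$-limit of a sequence in $M$.*

(c) (Johnson and Rosenthal [11].) *An infinite-dimensional Banach space with separable bidual has an infinite-dimensional reflexive subspace. Also, in the dual of a separable Banach space, every weak\* null sequence whose norms are bounded away from zero has a basic subsequence.*

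A space with a boundedly complete basis is isomorphic to a separable dual. Gowers's space therefore supplies an $F$ satisfying the hypotheses of our main theorem.

THEOREM 3.1. *Suppose that $F=E^*$ is separable and infinite-dimensional, and contains neither $\ell_1$ nor an infinite-dimensional reflexive subspace. Then $E$ has an admissible topology $\tau$ with the following properties.*

(i) *$(E,\tau)$ is a Pták space.*

(ii) *Some bounded, nearly closed disk $B\subset F$ is not weak\* closed.*

*In particular, there is a separable Pták space that is not hypercomplete.*

The idea is to make a weakly Cauchy sequence equicontinuous only when its limit satisfies one linear equation $\Phi(z)=0$. An infinite-dimensional subspace has so many limits in $F^{**}$ that the solutions can be made dense among them. A disk may have just one limit direction modulo $F$, and the equation can exclude it.

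*Proof. Step 1: the functional.* We construct a linear functional $\Phi:F^{**}\to\mathbb R$ such that

$$\Phi|_F=0,\qquad \Phi|_{\widetilde M}\text{ is unbounded for every infinite-dimensional closed subspace }M\subset F.\tag{3.1}$$

For such an $M$, the Banach space $\widetilde M/M$ is infinite-dimensional. Otherwise $M^{**}$ would be separable, and Proposition 3.1(c) would give an infinite-dimensional reflexive subspace of $F$. An infinite-dimensional Banach space has Hamel dimension at least $\mathfrak c=2^{\aleph_0}$. Hence the image of $\widetilde M$ in $F^{**}/F$ has Hamel dimension at least $\mathfrak c$.

Since $F$ is separable, it has at most $\mathfrak c$ closed subspaces. List all pairs consisting of an infinite-dimensional closed subspace and a positive integer as $(M_\alpha,n_\alpha)$, $\alpha<\mathfrak c$. Recursively choose
$$z_\alpha\in\widetilde M_\alpha\setminus\big(F+\operatorname{span}\{z_\beta:\beta<\alpha\}\big),\qquad\|z_\alpha\|=1.$$
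This is possible because fewer than $\mathfrak c$ vectors have been chosen before stage $\alpha$. The $z_\alpha$ are linearly independent modulo $F$. We may therefore put $\Phi|_F=0$ and $\Phi(z_\alpha)=n_\alpha$, and extend linearly. This gives (3.1).

*Step 2: the topology.* Let $\mathcal K$ be the family of weak\* compact disks $K\subset F$ such that $\widetilde K\subset\ker\Phi$. Each $K$ is norm bounded, so $\widetilde K$ is $\sigma(F^{**},F^*)$-compact. It follows that $\mathcal K$ is closed under sums and scalar multiples. It also contains every weakly compact disk, since for these $\widetilde K=K\subset F$.

Let $\tau$ be the topology of uniform convergence on the members of $\mathcal K$. It is admissible. By the bipolar theorem, its equicontinuous sets are exactly the subsets of members of $\mathcal K$.

Suppose that $y_n\in F$ and $y_n\rightharpoonup z$. The disk

$$C(y_n)=\Big\{a_0z+\sum_{n\ge1}a_ny_n:\ \sum_{n\ge0}|a_n|\le1\Big\}\subset F+\mathbb Rz\tag{3.2}$$

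is $\sigma(F^{**},F^*)$-compact. Indeed, it is the image of the unit ball of $c^*=\ell_1$ under the adjoint of the operator $F^*\to c$, $\varphi\mapsto(\varphi(y_n))$.

Consequently $K=P(C(y_n))$ is a weak\* compact disk containing all the $y_n$. It lies in $C(y_n)+[-1,1](Pz-z)$, which is a $\sigma(F^{**},F^*)$-compact subset of $F+\mathbb Rz$. Thus $\widetilde K\subset F+\mathbb Rz$, and we have proved that

$$y_n\rightharpoonup z\ \text{ and }\ \Phi(z)=0\quad\Longrightarrow\quad(y_n)\text{ is }\tau\text{-equicontinuous}.\tag{3.3}$$

*Step 3: proof of* (i). Let $M\subset F$ be a nearly closed subspace. It is norm closed, and we may assume that it is infinite-dimensional.

Let $z\in\widetilde M\cap\ker\Phi$. By Proposition 3.1(b), there are $m_n\in M$ with $m_n\rightharpoonup z$. This sequence is equicontinuous by (3.3), and it converges weak\* to $Pz$. Hence $Pz\in M$.

By (3.1), the subspace $\widetilde M\cap\ker\Phi$ is norm dense in $\widetilde M$. Since $P$ is norm continuous and $M$ is norm closed, we obtain $P(\widetilde M)\subset M$. The unit ball of $M$ is therefore the image under $P$ of the unit ball of $\widetilde M$, and so is weak\* compact. The Krein–Šmulian theorem for the Banach space $E$ shows that $M$ is weak\* closed.

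*Step 4: proof of* (ii). Choose $z\in F^{**}$ with $\Phi(z)\ne0$. Replacing $z$ by $z-Pz$, we may assume that $Pz=0$. By Proposition 3.1(b), there are $y_n\in F$ with $y_n\rightharpoonup z$. This sequence is weak\* null.

Fix $e\in E$ and $e^*\in F$ with $\langle e^*,e\rangle=1$. After subtracting the norm null sequence $\langle y_n,e\rangle e^*$, we have $\langle y_n,e\rangle=0$ for all $n$. Since $z\neq0$, we have $\liminf\|y_n\|>0$. By Proposition 3.1(c) we may assume that $(y_n)$ is basic. Put

$$b_n=e^*+y_n,\qquad B=\Big\{\sum_{n\ge1}a_nb_n:\ \sum_{n\ge1}|a_n|\le1\Big\}.\tag{3.4}$$

Then $b_n\rightharpoonup e^*+z$. Let $C=C(b_n)$, as in (3.2). The value of $\Phi$ at $a_0(e^*+z)+\sum a_nb_n$ is $a_0\Phi(z)$. Therefore
$$C\cap\ker\Phi=C\cap F=B.$$
In particular, $B$ is weakly closed.

If $K\in\mathcal K$, then $\widetilde K\subset\ker\Phi$ and $\widetilde K\cap F=K$. Hence $B\cap K=C\cap\widetilde K$, and so

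$$B\cap K\text{ is weakly compact for every }K\in\mathcal K.\tag{3.5}$$

Weakly compact sets are weak\* compact. Thus $B$ is nearly closed.

Finally, suppose that $\sum a_nb_n=te^*$. Evaluation at $e$ gives $t=\sum a_n$, so $\sum a_ny_n=0$. Since $(y_n)$ is basic, all the $a_n$ vanish. Therefore

$$B\cap\mathbb Re^*=\{0\}.\tag{3.6}$$

But $b_n\to e^*$ weak\*. Hence $B$ is not weak\* closed. □

Subspaces, disks and convex sets have also been compared through their weak\* derived sets by Ostrovskii [15]. There all bounded sets are used in forming limits, so the Krein–Šmulian theorem rules out the phenomenon in Theorem 3.1.

Property (3.5) is stronger than near closedness, and it yields a duality gap.

*Example 3.1.* Let $X=(E,\tau)$. Let $Y=F^*$ carry the Mackey topology of uniform convergence on the weakly compact disks of $F$, so that $Y^*=F$. A nearly closed convex subset of $Y^*$ is norm closed and hence weakly closed. Thus $Y$ is a Krein–Šmulian space.

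The canonical embedding $A:X\to Y$ is continuous because $\mathcal K$ contains the weakly compact disks. Its adjoint is the identity of $F$. With the notation of (3.4), define
$$f(x)=|\langle e^*,x-e\rangle|,\qquad g(y)=\sup_n|\langle y,b_n\rangle|.$$
The function $f$ is a translate of a continuous seminorm, and $g$ is a finite lower semicontinuous seminorm. In particular, the program is symmetric. We claim that

(i) (LC) holds;

(ii) $\min(\mathrm P)=1$;

(iii) $\max(\mathrm D)=0$.

For (i), take $x_0=0$ and $r=2$. The set $[f\le2]$ is a neighborhood of $0$, and $[g\le2]\supset B^\circ$. It suffices to show that $\overline{B^\circ+A(K^\circ)}$ is a neighborhood of $0$ for every $K\in\mathcal K$. Here $B^\circ$ is taken in $Y$ and $K^\circ$ in $X$. Since $B$ is weakly closed, the polar of $B^\circ+A(K^\circ)$ is contained in $B\cap K$. By the bipolar theorem,
$$\overline{B^\circ+A(K^\circ)}\supset(B\cap K)^\circ.$$
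The right side is a neighborhood of $0$ in $Y$ by (3.5).

For (ii), the weak\* convergence $b_n\to e^*$ gives
$$f(x)+g(Ax)\ge|\langle e^*,x\rangle-1|+|\langle e^*,x\rangle|\ge1,$$
with equality at $x=0$.

For (iii), note that $g^*$ is the indicator of $B$ and that $\operatorname{dom}f^*\subset\mathbb Re^*$. By (3.6), the only dual feasible point is $0$. Its value is $-f^*(0)=\inf f=0$.

Thus hypercompleteness cannot be replaced by the Pták property in Theorem 2.1(b), and hence not in the open mapping statement of Lemma 2.1(b).

We note two limits of the construction. First, $X$ is not barrelled, since its Mackey topology is the strictly finer norm topology. Second, although (R) holds in the example, $Y$ is not barrelled. This is unavoidable for our $X$: if (R) held with a barrelled $Y$, we could give $X$ its norm topology and apply Proposition 2.1 and Theorem 2.1(a).

### 3.2. $E^*$ contains $\ell_1$, or $E^{**}$ is separable.

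We now show that an unusual Banach space is needed in Theorem 3.1.

THEOREM 3.2. *Let $E$ be a separable Banach space such that $E^*$ contains $\ell_1$ or $E^{**}$ is separable. Then every admissible Pták topology on $E$ is hypercomplete.*

This applies to $c_0$, to $C[0,1]$, and to $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$. We need two known results. An *$\ell_1$-sequence* is a sequence equivalent to the unit vector basis of $\ell_1$.

PROPOSITION 3.2. (a) (Rosenthal [19].) *Every bounded sequence in a Banach space has a subsequence that is weakly Cauchy or is an $\ell_1$-sequence.*

(b) (Bellenot [4], Finet [8]; see [20] for this form.) *Suppose that a Banach space has separable dual and the point of continuity property. Then every weakly Cauchy sequence in it that is not weakly convergent has a subsequence whose closed span $V$ satisfies $\dim V^{**}/V=1$.*

Separable dual spaces have the Radon–Nikodým property and hence the point of continuity property. Thus (b) applies to $F$ when $E^{**}$ is separable.

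Fix an admissible Pták topology on $E$. For $a\in\ell_1$, put $s(a)=\sum_ia_i$. A *block sequence* will mean a sequence $(a^k)$ of finitely supported unit vectors in $\ell_1$ with $\max\operatorname{supp}a^k<\min\operatorname{supp}a^{k+1}$.

In the next two lemmas, $(y_n)$ is a weak\* null $\ell_1$-sequence in $F$, and $Ta=\sum a_ny_n$. The map $T:\ell_1\to F$ is an isomorphic embedding, continuous from $\sigma(\ell_1,c_0)$ to the weak\* topology.

LEMMA 3.1. *There is a block sequence $(a^k)$ such that $\inf_ks(a^k)>0$ and $(Ta^k)$ is equicontinuous.*

*Proof.* The subspace $M=T(\ker s)$ contains $y_1-y_n$ for all $n$ but does not contain $y_1$. It is not weak\* closed, and hence is not nearly closed. By metrizability, some equicontinuous sequence $Tc^k\in M$ converges weak\* to a point outside $M$.

The $c^k$ are bounded in $\ell_1$, so we may assume that they converge coordinatewise to some $c$. The limit of $Tc^k$ is then $Tc$, so $s(c)\ne0$. Changing signs, assume that $s(c)>0$.

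The vectors $c-c^k$ are bounded and coordinatewise null, and each has sum $s(c)$. Their images under $T$ form an equicontinuous sequence. A subsequence of $(c-c^k)$ differs by a norm null sequence from vectors with successive finite supports. The norms of these vectors are bounded above and eventually bounded away from zero. Normalizing a tail of them proves the lemma. □

The vectors $a^k/s(a^k)$ have sum one, but their norms may be large. For disks we need norms close to one. We obtain them by iterating Lemma 3.1 and averaging.

LEMMA 3.2. *For every $\varepsilon>0$ there are vectors $c^k\in\ell_1$ with successive finite supports such that $s(c^k)=1$, $\|c^k\|_1\le1+\varepsilon$, and $(Tc^k)$ is equicontinuous.*

*Proof.* For block sequences, write $a\preceq p$ if every $a^k$ is a linear combination of terms of $p$. For a nonnegative block sequence $p$, define
$$d(p)=\sup\Big\{\inf_ks(a^k):\ a\preceq p,\ (Ta^k)\text{ equicontinuous}\Big\}.$$
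Lemma 3.1, applied to $(Tp^k)$, gives $d(p)>0$. If $q$ is nonnegative and a tail of $q$ is $\preceq p$, then $d(q)\le d(p)$.

There are a nonnegative block sequence $p_0$ and a number $\delta>0$ such that $d(q)>\delta$ for all nonnegative $q\preceq p_0$. Otherwise we could find nonnegative $q_1\succeq q_2\succeq\cdots$ with $d(q_j)\le1/j$. A block sequence $q$ whose $j$th term is a term of $q_j$ would then satisfy $d(q)\le 0$, which is impossible.

Fix $m$ with $1/(\delta\sqrt m)\le\varepsilon$. For $j=1,\dots,m$, choose $a_j\preceq p_{j-1}$ such that $(Ta_j^l)_l$ is equicontinuous and $s(a_j^l)>\delta$ for all $l$. Put $p_j^l=|a_j^l|$, coordinatewise. Since the terms of $p_{j-1}$ are nonnegative and disjointly supported, $p_j\preceq p_{j-1}$.

Fix $k$ and regard $\mu=p_m^k$ as a probability measure on its support. For each $j\le m$, it is a convex combination $\sum_l\lambda_{jl}p_j^l$. The supports of the terms that occur form a partition $\mathcal F_j$ of $\operatorname{supp}\mu$. These partitions become coarser as $j$ increases. For $1\le j\le m$, define $h_j$ on $\operatorname{supp}\mu$ by
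$$h_j=\frac{\operatorname{sign}a_j^l}{s(a_j^l)}\qquad\text{on the cell }\operatorname{supp}p_j^l.$$

Then $|h_j|\le1/\delta$. The function $h_j$ is constant on each cell of $\mathcal F_{j-1}$ and has $\mu$-mean one on each cell of $\mathcal F_j$. If $i>j$, then $h_i$ is constant on the cells of $\mathcal F_j$. The functions $h_j-1$ are therefore orthogonal in $L_2(\mu)$, and each has norm at most $1/\delta$. For $h=m^{-1}\sum_jh_j$, it follows that
$$\int h\,d\mu=1,\qquad\int|h-1|\,d\mu\le\frac1{\delta\sqrt m}\le\varepsilon.$$

Put $c^k=h\mu$. Then $s(c^k)=1$, $\|c^k\|_1\le1+\varepsilon$, and $\operatorname{supp}c^k\subset\operatorname{supp}p_m^k$. Moreover,
$$Tc^k=\frac1m\sum_{j=1}^m\sum_l\frac{\lambda_{jl}}{s(a_j^l)}\,Ta_j^l.$$
Thus every $Tc^k$ lies in $\delta^{-1}$ times the absolutely convex hull of $m$ fixed equicontinuous sequences. □

*Proof of Theorem* 3.2. Let $B\subset F$ be a nearly closed disk. By the Krein–Šmulian theorem and metrizability, it suffices to show that $B$ is weak\* sequentially closed. Let $b_n\in B$ converge weak\* to $b$, and put $y_n=b_n-b$. By Proposition 3.2(a), we may assume that $(y_n)$ is an $\ell_1$-sequence or is weakly Cauchy.

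In the first case, take $(c^k)$ from Lemma 3.2. The vectors
$$\sum_nc_n^kb_n=b+Tc^k$$
lie in $(1+\varepsilon)B$, are equicontinuous, and converge weak\* to $b$. Hence $b\in(1+\varepsilon)B$ for every $\varepsilon>0$. Since $B$ is norm closed, $b\in B$.

In the second case, let $y_n\rightharpoonup z$, so that $Pz=0$. It is enough to find an equicontinuous sequence $w_n\rightharpoonup z$. Indeed, $y_n-w_n$ is then weakly null. By Mazur's theorem, suitable convex combinations of its tails tend to zero in norm. The same combinations of the $b_n$ are equicontinuous, lie in $B$, and converge weak\* to $b$.

If $z=0$, take $w_n=0$. Otherwise $z\notin F$, and we use the hypothesis on $E$.

Suppose that $F$ contains $\ell_1$. Taking disjoint differences along a weak\* convergent subsequence of an $\ell_1$-sequence gives a weak\* null $\ell_1$-sequence. By Lemma 3.1, there is then an equicontinuous weak\* null $\ell_1$-sequence $(u_n)$. For large $R$, the sequence $(y_n+Ru_n)$ is also a weak\* null $\ell_1$-sequence. Let $(a^k)$ be the block sequence that Lemma 3.1 provides for it. The vectors $\sum_na_n^ku_n$ are equicontinuous, and hence so are
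$$w_k=\frac1{s(a^k)}\sum_na_n^ky_n.$$
The coefficients here have sum one, bounded $\ell_1$-norms, and supports tending to infinity. Therefore $w_k\rightharpoonup z$.

Suppose instead that $F^*$ is separable. By Proposition 3.2(b), we may assume that the closed span $V$ of $(y_n)$ satisfies $\widetilde V=V\oplus\mathbb Rz$. Choose $\varphi\in F^*$ with $\langle z,\varphi\rangle=1$ and $v\in V$ with $\varphi(v)=1$. The subspace $M=V\cap\ker\varphi$ is not weak\* closed, because $y_n-\varphi(y_n)v\to-v$ weak\*.

By the Pták property, some equicontinuous sequence $(m_k)$ in $M$ has a weak\* limit outside $M$. Passing to a subsequence, we have $m_k\rightharpoonup v'+tz$ with $v'\in V$. Here $t\neq0$, since $M$ is weakly closed. The sequence $w_k=(m_k-v')/t$ has the required properties. □

Combining the results of this section with Theorem 2.1 gives an exact criterion in the absence of reflexive subspaces.

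COROLLARY 3.1. *Suppose that $E^*$ is separable and infinite-dimensional and has no infinite-dimensional reflexive subspace. The following are equivalent.*

(a) *$E^*$ contains $\ell_1$.*

(b) *Every admissible Pták topology on $E$ is hypercomplete.*

(c) *For every admissible topology on $E$, if* (LC) *guarantees strong duality for all affine programs on $E$, then it does so for all symmetric programs on $E$.*

*Proof.* Theorem 3.2 gives (a)⇒(b), and Theorem 2.1 gives (b)⇒(c). If (a) fails, then the topology of Theorem 3.1 violates (c), by Theorem 2.1(c) and Example 3.1. □
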